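# Separation in robust call center scheduling: a direct proof and a polynomial algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mattia, Rossi, Servilio and Smriglio proved that the Benders inequalities of their robust shift scheduling model can be separated in time $O(\Gamma\overline D^2m)$. Here $m$ is the number of periods, and at most $\Gamma$ staffing levels deviate from their nominal values. Deviations are integers of magnitude at most $\overline D$, with bounded differences between consecutive periods. Their proof is a reduction to resource constrained longest paths. We obtain the same theorem from one elementary recurrence, with no auxiliary graph and no external algorithm. A separate argument, which uses the piecewise linear costs of the model, evaluates this recurrence in $O(\Gamma m\min\{\overline D,\Gamma^2\})$ arithmetic operations, rounding included. Separation therefore takes polynomial time for rational data, which answers a question left open by those authors.

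*Keywords:* Shift scheduling; Two-stage robust optimization; Separation; Dynamic programming

## 1. Introduction

A call center has to fix its shifts before it knows how many agents each period will require. When agents can be moved between front and back office, a wrong estimate can be corrected during the day, at a price. Mattia, Rossi, Servilio and Smriglio [13] model this situation as a two-stage robust program. Their uncertainty set limits the number of periods that deviate from the estimate, in the spirit of [5], and also limits the change of the deviation from one period to the next. The model is solved by cutting planes, so the central task is to find the most expensive scenario for a given schedule.

For general two-stage programs with uncertain right-hand sides, this task is strongly NP-hard [14]. The main theoretical result of [13], Theorem 9, is that time $O(\Gamma\overline D^2m)$ suffices in the call center model. The proof given there is the only earlier one known to us. It encodes scenarios as paths of a layered graph, converts the limit on the number of deviations into a resource constraint, and invokes an algorithm for constrained paths [9]. The bound is pseudo-polynomial, and the complexity of the problem is left open in [13, Section 4].

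Dynamic programming [4] has been applied directly to other robust separation problems with a deviation budget [2]. It has also been studied with value functions stored piece by piece. For convex minimization with bounded consecutive differences, see [1,7]. For nonconvex piecewise linear costs with a total variation penalty, a polynomial bound is proved in [11]. More recently, it is shown in [10] that taking a sliding window maximum increases the number of affine pieces by at most a constant factor. Applied once per period, that estimate alone would allow exponential growth.

This paper first proves the theorem of [13] by writing a recurrence for the worst-case cost and counting its terms. The principle used is Bellman's, which also underlies the algorithm invoked in [13], and we claim no novelty for it. The simplification is that both the reduction and the imported algorithm disappear. We then use the explicit recurrence to remove the pseudo-polynomial factor. That second argument is longer and plays no part in the first proof.

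Section 2 recalls the model. The direct proof is in Section 3.1 and the polynomial algorithm is in Section 3.2. Section 4 contains closing remarks.

## 2. The robust optimization model

The model in this section is that of [13]. Let $T=\{1,\dots,m\}$ be the set of periods and $J$ the set of shifts. A schedule $\mathbf x$ assigns $x_j$ agents to shift $j$, at unit cost $c_j$. It puts $\sum_{j\in J}a_{tj}x_j$ agents on duty in period $t$, where $a_{tj}\in\{0,1\}$. In that period each missing agent costs $w^u_t>0$ and each surplus agent costs $w^o_t>0$.

### 2.1. The uncertainty set

The staffing levels are $\mathbf b=\tilde{\mathbf b}+\mathbf d$, where $\tilde{\mathbf b}\in\mathbb Z^m$ is the nominal vector. Given nonnegative integers $D_t$, $\Delta(t)$ and $\Gamma$, the set $U_{\Gamma\Delta}$ consists of the vectors $\mathbf b$ whose deviations satisfy

$$d_t\in K_t:=\{-D_t,\dots,D_t\},\qquad t\in T, \tag{1}$$

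$$|d_t-d_{t-1}|\le\Delta(t),\qquad t=2,\dots,m, \tag{2}$$

$$|\{t\in T:d_t\ne0\}|\le\Gamma. \tag{3}$$

Dropping (3) gives the set $U_\Delta$, and dropping (2) gives the set $U_\Gamma$. Put $\overline D=\max_tD_t$. We assume $\overline D\ge1$ and $\Gamma\ge1$, since otherwise only the nominal scenario remains. We may also assume $\Gamma\le m$. The sets $U_\Delta$ and $U_\Gamma$ are the special cases $\Gamma=m$ and $\Delta(t)\equiv2\overline D$ of $U_{\Gamma\Delta}$.

### 2.2. Benders reformulation

For an uncertainty set $U$, the robust problem minimizes $\sum_jc_jx_j+\lambda$ over the feasible schedules $\mathbf x\in X$, subject to

$$\lambda\ge\sum_{t\in T}\Big(b_t-\sum_{j\in J}a_{tj}x_j\Big)y_t\qquad\text{for all }\mathbf b\in U,\ \ \mathbf y\in\prod_{t\in T}[-w^o_t,w^u_t]. \tag{4}$$

Given a possibly fractional point $(\mathbf x,\lambda)$, the *separation problem* (SEP) asks for a violated inequality (4), or for the conclusion that there is none. Define

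$$e_t=\sum_{j\in J}a_{tj}x_j-\tilde b_t,\qquad f_t(k)=\max\{w^u_t(k-e_t),\ w^o_t(e_t-k)\}.$$

The $t$-th term of (4) is $(d_t-e_t)y_t$. Its maximum over $y_t$ is $f_t(d_t)$, attained at $y_t=w^u_t$ if $d_t\ge e_t$ and at $y_t=-w^o_t$ otherwise. To solve SEP it is thus enough to compute

$$W=\max\Big\{\sum_{t\in T}f_t(d_t):\ \tilde{\mathbf b}+\mathbf d\in U\Big\} \tag{5}$$

together with a maximizer, and to compare $W$ with $\lambda$.

Running times count arithmetic operations and comparisons. Like the bounds of [13], they leave out the computation of the sums $\sum_ja_{tj}x_j$. In statements about the *LP relaxation*, the data are rational, $X$ is the set of integer points of a polyhedron given by an explicit list of inequalities, and the integrality of $\mathbf x$ is dropped.

## 3. The separation problem

### 3.1. A direct proof

The following statement comprises Theorems 8 and 9 of [13]. We write $[k\ne0]$ for the number that is $1$ if $k\ne0$ and $0$ otherwise.

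**Theorem 1.** *There is an algorithm for SEP that takes time $O(\Gamma\overline D^2m)$ when $U=U_{\Gamma\Delta}$, and time $O(\overline D^2m)$ when $U=U_\Delta$.*

**Proof.** Put $d_0=0$, $K_0=\{0\}$ and $\Delta(1)=D_1$, so that (2) also holds for $t=1$. Consider the sequences $(d_0,\dots,d_t)$ that satisfy (1) and (2) up to period $t$, have at most $g$ nonzero terms, and end with $d_t=k$. Let $F_{t,g}(k)$ be the largest value of $f_1(d_1)+\dots+f_t(d_t)$ among them, or $-\infty$ if there is none. Thus $F_{0,g}(0)=0$ for $g\ge0$, and $F_{t,g}(k)=-\infty$ if $g<0$ or $k\notin K_t$.

For $t\ge1$, $g\ge0$ and $k\in K_t$, these sequences are exactly those obtained by appending $k$ to a sequence for period $t-1$ that ends within $\Delta(t)$ of $k$ and has at most $g-[k\ne0]$ nonzero terms. Hence

$$F_{t,g}(k)=f_t(k)+\max_{|h-k|\le\Delta(t)}F_{t-1,\;g-[k\ne0]}(h). \tag{6}$$

Evaluate (6) for $t=1,\dots,m$, all $0\le g\le\Gamma$ and all $k\in K_t$. There are $O(\Gamma\overline Dm)$ entries, and each takes time $O(\overline D)$ because only $h\in K_{t-1}$ matters. Then $W=\max_kF_{m,\Gamma}(k)$, and following the maximizing values of $h$ backwards yields an optimal $\mathbf d$. For $U_\Delta$, omit the index $g$ and the count of nonzero terms. □

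The proof replaces four steps of [13]:

- the construction of the uncertainty graph and the estimate of its size;
- the correspondence between scenarios and weighted paths;
- the second system of arc weights, which encodes (3);
- the call to a constrained path algorithm.

Carrying out those steps fills essentially the table (6). Defined directly, the table needs a single sentence of justification.

In [13, Corollary 10], the pseudo-polynomial solvability of the LP relaxation is deduced from the equivalence of separation and optimization. That tool can be avoided too, by the standard device of reading a recurrence as a linear program (see [12], and [3] for a use in robust scheduling).

**Corollary 2.** *For $U_{\Gamma\Delta}$, the system (4) can be replaced by $O(\Gamma\overline D^2m)$ linear constraints with $O(\Gamma\overline Dm)$ additional continuous variables. In particular, the LP relaxations for $U_{\Gamma\Delta}$ and $U_\Delta$ can be solved in pseudo-polynomial time.*

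**Proof.** Whether $F_{t,g}(k)$ is finite does not depend on $\mathbf x$. Introduce a variable $\phi_{t,g,k}$ for each finite entry. Whenever the variables involved exist, impose $\phi_{0,g,0}=0$, $\lambda\ge\phi_{m,\Gamma,k}$, and

$$\phi_{t,g,k}\ge\phi_{t-1,\,g-[k\ne0],\,h}+y\Big(\tilde b_t+k-\sum_{j\in J}a_{tj}x_j\Big)$$

for $|h-k|\le\Delta(t)$ and $y\in\{w^u_t,-w^o_t\}$. By (6) and induction on $t$, every solution has $\phi\ge F$, and so $\lambda\ge W$. Conversely, if $\lambda\ge W$ then $\phi=F$ is a solution. The last assertion follows because rational linear programs are solvable in time polynomial in their encoding length. □

### 3.2. A polynomial algorithm

Theorem 1 uses nothing about the shape of $f_t$. We now use the fact that $f_t$ has only two affine pieces, in order to store $F_{t,g}$ without listing its values. In this subsection intervals consist of integers, and rounding to an integer counts as one operation. The *domain* of a function $F:\mathbb Z\to\mathbb R\cup\{-\infty\}$ is the set on which it is finite. We call $F$ *concave* on an interval if its successive differences within that interval are nonincreasing.

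**Definition 3.** Let the domain of $F$ be a finite nonempty interval. A *$(q,N)$-description* of $F$ consists of

- a partition of the domain into at most $q$ intervals, called *blocks*, on each of which $F$ is concave;
- a partition of the blocks into at most $N$ intervals in total, called *pieces*, on each of which $F$ is affine.

The pieces are listed from left to right, each with its endpoints, slope and intercept.

No condition links different blocks. To *cut* between two consecutive integers is to split the block and the piece containing both, if there are any. A cut adds at most one block and one piece.

The key fact is that a window maximum creates no new block. In the proof, formula (7) for one block is the familiar step of the convex case [1, Lemma 4.1]. The left-to-right merging follows the envelope technique of [6].

**Lemma 4.** *Given a $(q,N)$-description of $F$ and an integer $\Delta\ge0$, a $(q,N+q)$-description of the window maximum*

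$$G(k)=\max_{|h-k|\le\Delta}F(h)$$

*can be computed in time $O(N)$.*

**Proof.** Suppose first that there is a single block $[l,r]$. Some endpoint $p$ of a piece maximizes $F$. By concavity, $F$ is nondecreasing up to $p$ and nonincreasing from $p$ on. Therefore

$$G(k)=\begin{cases}F(k+\Delta),&l-\Delta\le k<p-\Delta,\\ F(p),&p-\Delta\le k\le p+\Delta,\\ F(k-\Delta),&p+\Delta<k\le r+\Delta.\end{cases} \tag{7}$$

The differences of $G$ are those of $F$ with $2\Delta$ zeros inserted at the maximum, so $G$ is concave. Removing $p$ from its piece does not split that piece, so $G$ has at most one more piece than $F$.

In general, process the blocks from left to right. Let $[l,r]$ be the next block, and let it have $\nu$ pieces. Let $L$ be the window maximum of $F$ restricted to the earlier blocks, and let $R$ be that of $F$ restricted to $[l,r]$. By (7), $R$ has one block and at most $\nu+1$ pieces. We need to describe $\max\{L,R\}$.

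Only $L$ can be finite for $k<l-\Delta$, and only $R$ for $k\ge l+\Delta$. On the remaining set $I=[l-\Delta,\,l+\Delta-1]$, which is empty if $\Delta=0$, we have

$$L(k)=\max_{k-\Delta\le h<l}F(h),\qquad R(k)=\max_{l\le h\le\min\{r,\,k+\Delta\}}F(h).$$

So $L$ is nonincreasing and $R$ is nondecreasing on $I$. Let $s$ be the largest $k\in I$ with $L(k)>R(k)$, or $s=l-\Delta-1$ if there is none. Then $\max\{L,R\}$ equals $L$ for $k\le s$ and $R$ for $k>s$. Truncate the two descriptions accordingly and concatenate them. This adds at most one block and $\nu+1$ pieces to the description of $L$. Summing over the blocks gives the bounds $q$ and $N+q$.

To find $s$, scan $I$ from right to left through both lists of pieces, starting at the last piece of $L$. Where two pieces overlap, $L-R$ is affine, so constant time suffices to locate $s$ there or to exclude the overlap. Every piece of $L$ that the scan passes completely is deleted for good. The work for this block is thus $O(\nu)$, plus a constant for each deleted piece. At most $2N$ pieces are ever created, so the total time is $O(N)$. □

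**Theorem 5.** *For $U=U_{\Gamma\Delta}$, SEP can be solved with $O(\Gamma m\min\{\overline D,\Gamma^2\})$ arithmetic operations, comparisons and roundings. For rational input, the running time is polynomial in the binary encoding length.*

**Proof.** We show by induction on $t$ that, for $0\le g\le\Gamma$, the domain of $F_{t,g}$ is an interval containing $0$. At the same time we construct a $(q_g,N_g)$-description of $F_{t,g}$, where

$$q_g=3g+1,\qquad N_g=\tfrac12(g+1)(3g+2).$$

If $t=0$ or $g=0$, the domain is $\{0\}$ and the value is $\sum_{i=1}^tf_i(0)$, so one piece suffices. Otherwise, by (6), the following steps produce $F_{t,g}$.

1. Apply Lemma 4 to $F_{t-1,g-1}$ with $\Delta=\Delta(t)$, and restrict the result to $K_t$. The domain is still an interval containing $0$.
2. Cut between $\lfloor e_t\rfloor$ and $\lfloor e_t\rfloor+1$, and add $f_t$. Since $f_t$ is now affine on every block, the sum is concave on blocks and affine on pieces.
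3. Cut on both sides of $0$, and replace the piece $\{0\}$ by a constant piece with the finite value
$$f_t(0)+\max_{|h|\le\Delta(t)}F_{t-1,g}(h).$$

Three cuts are made. The result therefore has at most $q_{g-1}+3=q_g$ blocks and at most $N_{g-1}+q_{g-1}+3=N_g$ pieces, which completes the induction.

The pieces of $F_{t,g}$ are disjoint nonempty subsets of $K_t$, so their number is at most $N^*=\min\{2\overline D+1,N_\Gamma\}$. A maximizer of a described function over an interval is found by intersecting each piece with the interval and checking the endpoints. Together with Lemma 4, this shows that each step takes time $O(N^*)$. All the descriptions are thus built in time $O(\Gamma mN^*)$. Finding $W$ and tracing an optimal $\mathbf d$ backwards through (6) takes $m$ further maximizations over intervals, that is, time $O(mN^*)$.

It remains to bound the size of the numbers. Every endpoint is an integer of magnitude at most $\overline D+\max_t\Delta(t)$. Every slope is a sum of at most $m$ numbers of the form $w^u_i$ or $-w^o_i$. Every value taken on a piece is a sum of at most $m$ numbers $f_i(k)$ with $k\in K_i$, and an intercept is such a value minus a slope times an endpoint. All other quantities are obtained from these and from the input by a constant number of operations. For rational input, all numbers therefore have polynomial encoding length. □

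The last result strengthens [13, Corollary 10] to a polynomial bound in every case.

**Corollary 6.** *Under the conventions of Section 2.2, the LP relaxation of the robust problem can be solved in polynomial time for each of $U_\Gamma$, $U_\Delta$ and $U_{\Gamma\Delta}$.*

**Proof.** We use the following form of [8, Theorem 6.4.9]. Suppose that a rational polyhedron is defined by inequalities of encoding length at most a given number $\varphi$, and is presented by an exact separation oracle. Then a rational linear function can be optimized over it in oracle time polynomial in the dimension, $\varphi$, and the encoding length of the function.

In (4) it suffices to take $y_t\in\{w^u_t,-w^o_t\}$. This leaves finitely many inequalities, each of polynomial encoding length. Theorem 5 separates them in polynomial time, and the explicit constraints on $\mathbf x$ are checked directly. This proves the claim for $U_{\Gamma\Delta}$, and hence for its special cases $U_\Gamma$ and $U_\Delta$. □

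## 4. Conclusions

The separation theorem of [13] follows from the single recurrence (6), which also gives an explicit linear formulation of pseudo-polynomial size. In that recurrence, each unit of deviation budget adds at most three concave blocks to the value function. This makes separation polynomial, even when the bounds $D_t$ and $\Delta(t)$ vary with the period. These are worst-case bounds, and we have not compared the algorithm experimentally with the mixed integer separation routine of [13].
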